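# HOSCF takes exponential time on high-dimensional Gaussian tensors of large order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order self-consistent field (HOSCF) iteration is a decoupling algorithm for the best rank-one approximation of tensors, and its known convergence theory is local. We study its running time from a start independent of the data. The input is an $n\times\cdots\times n$ tensor with independent $\mathcal N(0,1/n)$ entries, the order $d$ is fixed above a very large absolute constant, and $n\to\infty$. We prove that, with high probability, HOSCF does not even approximately satisfy the optimality conditions during exponentially many iterations. Moreover, for each objective level $\ell$ below a small absolute constant, the time needed to reach $\ell$ is $\exp\{(\ell^2/2+O(1/\log d))n\}$. Up to the error term, this is the cost of random guessing. Both statements persist when a planted rank-one term makes local convergence fast.

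## 1. Introduction

Approximating a tensor by an outer product of vectors is a basic step in multilinear data analysis [1]. The problem is NP-hard [2], so in practice it is solved by local iterations. The standard one is the higher-order power method (HOPM). It improves the objective monotonically and its iterates converge [3], but its sequential updates limit parallelism.

Xiao, Li and Yang [4] proposed HOSCF, which updates all factors at once from the dominant eigenvector of a matrix of pairwise contractions. They gave a local convergence theorem and tested the method on Gaussian tensors of dimension 10 and orders 3 to 6. It converged from random starts, though more slowly as the order grew. For other self-consistent field iterations, sharp local rates are known [5], as is global convergence for a monotone class [6]. These results leave a basic question open: *how long does HOSCF need to make progress on a large Gaussian tensor?*

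Contraction matrices of random tensors were studied at singular tuples by Seddik, Guillaud and Couillet [7]. For symmetric tensors contracted with a fixed vector, Mukherjee and Talukdar [8] found outlier eigenvalues analogous to those that drive HOSCF. The closest work on dynamics is that of Wu and Zhou [9]. They follow power iteration on a spiked Gaussian tensor for polynomially many steps, and note that their Gaussian conditioning method cannot go further. Superpolynomial lower bounds are known for Langevin dynamics [10], which has fresh noise and an explicit invariant measure. HOSCF has neither. In addition, its consecutive iterates are strongly correlated and its iteration map is discontinuous.

In this paper, we answer the question for every sufficiently large fixed order $d$, as $n\to\infty$. With entries of variance $1/n$, HOPM reaches the objective value $1-o(1)$ after updating one factor. We show that HOSCF, started independently of the tensor, stays at or below $1/10$ for exponentially many steps with high probability. We also give upper and lower bounds on the time to reach a small level $\ell$, whose exponents agree as $d\to\infty$. The required order is very large, so the results do not cover the sizes tested in [4]. They do not cover the accelerated variant iHOSCF either.

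The proof follows a whole disk of starting points. We first show that the tensor has its typical statistics on *every* nearly flat analytic disk, including disks that depend on the tensor. We then show that HOSCF stretches most small pieces of such a disk into disks of the same kind. The first part combines Gaussian concentration with the greedy rank-one decomposition used in [11]. The second adapts the expansion and cutting arguments of hyperbolic dynamics with singularities [12].

Section 2 fixes the notation. Section 3 proves the statement about all disks, and Section 4 analyzes one HOSCF step. The main result, Theorem 2, is proved in Section 5. Section 6 concludes.

## 2. Preliminaries

We view a real tensor $\mathcal A$ of order $d$ as a multilinear form on $(\mathbb C^n)^d$, and we stack $u=(u_1,\dots,u_d)$ into one vector. For $i\ne j$, let $A_{ij}(u)$ be the matrix obtained by contracting $\mathcal A$ with all $u_l$, $l\ne i,j$. Put
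$$f(u)=\mathcal A(u_1,\dots,u_d),\qquad g_i(u)=A_{ij}(u)u_j .$$
Let $J(u)$ have zero diagonal blocks and off-diagonal blocks $A_{ij}(u)/(d-1)$. Then $Ju=g$ and $u_i^\top g_i=f$.

The best rank-one approximation maximizes $|f|$ on $\mathcal M=(\mathbb S^{n-1})^d$, and the KKT equations are $g_i=fu_i$. HOSCF obtains $u^{t+1}$ by normalizing the blocks of an eigenvector of $J(u^t)$ whose eigenvalue has the largest magnitude. Since $J(-u)=(-1)^dJ(u)$, the sign of this eigenvector is immaterial.

Our input is
$$\mathcal A=\mathcal W+\beta\,\theta_1\circ\cdots\circ\theta_d,\qquad 0\le\beta\le d^3,\tag{2.1}$$
where $\mathcal W$ has independent $\mathcal N(0,1/n)$ entries and $\theta$ is independent and uniform on $\mathcal M$. Up to a scaling that does not affect the iterates, $\beta=0$ is the model of [4, Example 1].

The constants $C,c$ and those in $O(\cdot)$ are absolute, and $C_d$ depends only on $d$. In terms of these absolute constants we fix a small $\varepsilon>0$, and then a small $c_1\in(0,1/5]$. Throughout, $d$ is sufficiently large, and $n$ is sufficiently large given $d$. We set
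$$r=d^{2/5},\quad \rho=d^{1/10},\quad K=\frac{\sqrt d}{11},\quad k=\Big\lfloor \frac{c_1n}{\log d}\Big\rfloor,\quad \eta=d^{-k}.$$
Thus $e^{-c_1n}\le\eta\le de^{-c_1n}$, and factors $C^k$ or $e^{o(n)}$ can be absorbed by any fixed positive power of $\eta$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For tensors, the latter is taken over *complex* unit vectors. A $1/(2d)$-net in each mode gives
$$\mathbb P(\|\mathcal W\|>d)\le4(5d)^{2nd}e^{-nd^2/16}\le e^{-n}.\tag{2.2}$$
We use Gaussian concentration in Maurey's form [13]: for a Borel set $G$ of tensors and the Frobenius distance,
$$\mathbb P(\mathcal W\in G)\,\mathbb P(\operatorname{dist}(\mathcal W,G)\ge s)\le e^{-ns^2/4}.\tag{2.3}$$

Let $\mathcal M_{\mathbb C}=\{u\in(\mathbb C^n)^d:u_i^\top u_i=1\text{ for all }i\}$. For $u\in\mathcal M_{\mathbb C}$ and $x\in\mathcal M$,
$$|u_i|^2=1+2|\operatorname{Im}u_i|^2\le1+2|u_i-x_i|^2.\tag{2.4}$$
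If $|u-x|\le2$, any product of the norms of distinct blocks is therefore at most $e^4$. By telescoping, for any tensor $\mathcal A$ and any $u,u'\in\mathcal M_{\mathbb C}$ within distance 2 of $\mathcal M$,
$$|f(u)-f(u')|+\|A_{ij}(u)-A_{ij}(u')\|\le C\sqrt d\,\|\mathcal A\|\,|u-u'|.\tag{2.5}$$

Let $\mathbb B(s)\subset\mathbb R^k$ and $\mathbb D(s)\subset\mathbb C^k$ be the open balls of radius $s$ about $0$. Volume in $\mathbb R^k$ is normalized by $\operatorname{vol}\mathbb B(\rho)=1$.

A **disk** is a holomorphic map $\gamma:\mathbb D(r)\to\mathcal M_{\mathbb C}$ that is real at real points and satisfies
$$|\gamma|\le2\sqrt d,\qquad D\gamma(0)^\top D\gamma(0)=I.$$
Cauchy's estimates give $\|D^2\gamma\|\le Cd^{-3/10}$ on $\mathbb D(4\rho)$. Hence, on this ball,
$$0.9|w-w'|\le|\gamma(w)-\gamma(w')|\le1.1|w-w'|.\tag{2.6}$$

## 3. From a single point to all disks

We first list the properties that make an HOSCF step predictable. Put $J_0=(ug^\top+gu^\top-fuu^\top)/d$. For $\sigma\in\{1,2\}$, a point $w\in\mathbb B(3\rho)$ is **$\sigma$-good** for $(\mathcal A,\gamma)$ if the following hold.

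- **(G1)** On $\gamma(w+\mathbb B(1))$, all the numbers $|f|$, $\big||g_i|-1\big|$ and $|(Jg)_i-u_i|$ are at most $\sigma\varepsilon$, and $\|J-J_0\|\le\sigma d^{-2/5}$.
- **(G2)** On $\gamma(w+\mathbb D(1))$, $\|A_{ij}\|\le400\sigma$ for all $i\ne j$.
- **(G3)** $|g(\gamma(w+v))-g(\gamma(w))|\ge\sqrt d\,(|v|/4-\sigma\varepsilon)$ for all $v\in\mathbb B(1)$.
- **(G4)** $|\nabla(f\circ\gamma)(w)|\ge d^{-1/10}/\sigma$.

By *good* we mean 2-good. We need two lemmas. The first concerns one fixed point of one fixed disk. The second shows that a tensor of moderate Frobenius norm is negligible on almost all of any disk.

**Lemma 1.** *For a fixed disk $\gamma$ and a fixed $w\in\mathbb B(3\rho)$, the probability that $w$ is not 1-good for $(\mathcal W,\gamma)$ is at most $\eta^{1/20}$.*

*Proof.* Here $\mathcal A=\mathcal W$, and we use the standard norm bounds for Gaussian vectors and matrices [14]. At a fixed $u\in\mathcal M$, write
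$$g_i=fu_i+\xi_i,\qquad A_{ij}=fu_iu_j^\top+\xi_iu_j^\top+u_i\xi_j^\top+B_{ij},$$
with $\xi_i\in u_i^\perp$ and $B_{ij}\in u_i^\perp\otimes u_j^\perp$. The coordinates of $f$, $\xi_i$ and $B_{ij}$ ($i<j$) are independent $\mathcal N(0,1/n)$ variables. Let $B$ be the block matrix $(B_{ij})$ with zero diagonal. Except with probability $C_de^{-c\varepsilon^2n}$, for all $i$,
$$|f|\le\frac{\varepsilon}{100},\quad \big||\xi_i|-1\big|\le\frac\varepsilon{100},\quad \|B\|\le C\sqrt d,\quad|(B\xi)_i|\le C\sqrt d .$$
The matrix $(d-1)J-dJ_0-B$ is then block diagonal of norm $O(1)$, so $\|J-J_0\|\le C/\sqrt d$. Also, $A_{ij}g_j=fg_i+|\xi_j|^2u_i+B_{ij}\xi_j$. Thus the inequalities in (G1) hold at $u$ with $\sigma=1/2$.

At a fixed $u\in\gamma(w+\mathbb D(1))$, the real and imaginary parts of $A_{ij}(u)$ each have i.i.d. centered Gaussian entries of variance at most $e^8/n$. So all $\|A_{ij}(u)\|\le6e^4<330$, except with probability $C_de^{-n/2}$.

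For $u,u'\in\mathcal M$ with $|u-u'|\le1.1$, the coordinates of $g_i(u)-g_i(u')$ are independent and have variance
$$\frac2n\Big(1-\prod_{l\ne i}\big(1-\tfrac12|u_l-u_l'|^2\big)\Big)\ge\frac1{2n}\sum_{l\ne i}|u_l-u_l'|^2 .$$
Hence $|g(u)-g(u')|^2\ge(d-1)|u-u'|^2/4$, except with probability $de^{-cn}$. By (2.6), this gives (G3) at a fixed $v$ with $\sigma=0$.

Apply these bounds on $d^{-3}$-nets of $\mathbb B(1)$ and $\mathbb D(1)$, each with at most $\eta^{-7}$ points. When $\|\mathcal W\|\le d$, (2.5) shows that passing to the nearest net point changes every $A_{ij}$ by $O(d^{-3/2})$. For small $c_1$, conditions (G1)–(G3) therefore hold except with probability $\eta$.

Finally, $\nabla(f\circ\gamma)(w)=D\gamma(w)^\top\xi$ is Gaussian with covariance at least $0.81I/n$. Bounding its density shows that (G4) fails with probability at most $(Cd^{-1/10}\sqrt{n/k})^k\le\eta^{1/15}$. ∎

**Lemma 2.** *Let $\gamma$ be a disk and $\mathcal S$ a real tensor with $\|\mathcal S\|\le2d^3$ and $\|\mathcal S\|_F\le2n^7$. For all $w\in\mathbb B(3\rho)$ outside a set of volume at most $\eta^{1/30}$, the contractions of $\mathcal S$ satisfy $\|S_{ij}\|\le1/(2d)$ on $\gamma(w+\mathbb D(1))$.*

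*Proof.* Subtract best real rank-one approximations from $\mathcal S$ as long as their coefficients exceed $1/n$ in magnitude. Each subtraction lowers the squared Frobenius norm by the squared coefficient. We obtain
$$\mathcal S=\sum_m\alpha_m\,y_1^m\circ\cdots\circ y_d^m+\mathcal S',\qquad \sum_m|\alpha_m|\le4n^{15},\qquad\|\mathcal S'\|\le2^d/n,\tag{3.1}$$
with at most $4n^{16}$ terms. Let $Y$ be the set of all the unit vectors $y_i^m$.

Given $x\in\mathcal M$ and a mode $i$, start with the subspace $\{0\}$. While the component $z_i$ of $x_i$ orthogonal to the current subspace has $|z_i^\top y|>n^{-1/4}$ for some $y\in Y$, add $y$ to the subspace. Each addition lowers $|z_i|^2$ by more than $n^{-1/2}$, so there are at most $\sqrt n$ additions. Let $z=(z_1,\dots,z_d)$ be the result, and put $R=d^{1/20}$.

Each block of $x-z$ lies in the unit ball of a subspace spanned by at most $\sqrt n$ elements of $Y$. All possible vectors $x-z$ are thus covered by $(3d(|Y|+1))^{d\sqrt n}=e^{o(n)}$ unit balls. By (2.6), the set of $w$ for which $x=\gamma(w)$ has $|z|<R$ has volume at most $e^{o(n)}(3R/\rho)^k\le\eta^{1/30}$.

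Now suppose that $|z|\ge R$. Put $e_l=z_l/|z_l|$ if $|z_l|\ge1/d$, and $e_l=0$ otherwise. Then
$$\sum_l(e_l^\top x_l)^2\ge R^2-1,\qquad |e_l^\top y|\le dn^{-1/4}\quad(y\in Y).$$
Take $u\in\mathcal M_{\mathbb C}$ with $|u-x|\le2$, and form $v$ by replacing $u_i,u_j$ with arbitrary complex unit vectors. Consider
$$F(\omega)=\mathcal S\big((v_l+(\omega-1)e_le_l^\top v_l)_{l=1}^d\big)=\sum_bF_b\,\omega^b .$$
In each term of $F_b$, there are $b$ arguments that are multiples of the $e_l$. By (3.1), $|F_b|\le C_d/n$ for $b\ge64$.

For $|\omega|=1/2$, the arguments in modes $i,j$ have norm at most 1. By (2.4), each of the others has squared norm
$$|u_l|^2-\tfrac34|e_l^\top u_l|^2\le1+3|u_l-x_l|^2-\tfrac38(e_l^\top x_l)^2 .$$
So $|F(\omega)|\le Cd^3e^{-3R^2/16}$ on this circle. Cauchy's estimate for the coefficients with $b<64$ now gives
$$|F(1)|\le2^{64}Cd^3e^{-3R^2/16}+C_d/n\le1/(2d).\qquad∎$$

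Put $\ell_0=\sqrt{c_1/200}$, fix $\ell\in(0,\ell_0]$, and let $p=e^{-\ell^2n/2}$. Then $p\ge\eta^{1/300}$. The two lemmas yield a statement that holds for all disks at once.

**Theorem 1.** *For the tensor (2.1), with probability at least $1-2e^{-n}$, we have $\|\mathcal A\|\le2d^3$ and every disk $\gamma$ satisfies*
$$\operatorname{vol}\{w\in\mathbb B(3\rho):w\text{ is not good}\}\le\eta^{1/40},\tag{3.2}$$
$$\operatorname{vol}\{w\in\mathbb B(3\rho):|f(\gamma(w))|\ge\ell\}\le4^kp,\tag{3.3}$$
$$\operatorname{vol}\{w\in\mathbb B(\rho):|f(\gamma(w))|\ge\ell+1/d\}\ge2^{-k}p.\tag{3.4}$$

*Proof.* On $\mathbb D(4\rho)$, a disk differs from its Taylor polynomial of degree 12 by at most $4\sqrt d(4\rho/r)^{13}\le d^{-3}/4$. These polynomials lie in a ball of radius $3\sqrt d$ in a real normed space of dimension at most $dn^{13}$. Hence there is a deterministic family $\Gamma$ of at most $e^{n^{14}}$ disks such that every disk is within $d^{-3}$ of a member of $\Gamma$ on $\mathbb D(4\rho)$.

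Let $p_+$ and $p_-$ be the probabilities that $|\mathcal N(0,1/n)|$ is at least $\ell-1/d$ and $\ell+2/d$, respectively. Both equal $pe^{O(n/d)}$, so they lie between $1.1^{-k}p$ and $1.1^kp$.

For $\tilde\gamma\in\Gamma$, define three sets of tensors $\mathcal W_0$. Each requires $\|\mathcal W_0\|\le d$ together with one of the following conditions.

1. The points of $\mathbb B(3\rho)$ that are not 1-good for $(\mathcal W_0,\tilde\gamma)$ have volume at most $4\cdot3^k\eta^{1/20}$.
2. The points of $\mathbb B(3\rho)$ with $|\mathcal W_0(\tilde\gamma(w))|\ge\ell-1/d$ have volume at most $4\cdot3^kp_+$.
3. The points of $\mathbb B(\rho)$ with $|\mathcal W_0(\tilde\gamma(w))|\ge\ell+2/d$ have volume at least $p_-/2$.

By Lemma 1, Markov's inequality and (2.2), the first two sets have probability at least $1/2$. The volume in condition 3 is at most 1 and has mean $p_-$, so the third set has probability at least $p_-/2-e^{-n}\ge e^{-n}$. By (2.3), $\mathcal W$ is at Frobenius distance less than $n^7$ from all $3|\Gamma|$ sets, except with probability
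$$3\exp(n^{14}+n-n^{15}/4)\le e^{-n}.$$

Assume this event and $\|\mathcal W\|\le d$. Given a disk $\gamma$, choose $\tilde\gamma\in\Gamma$ close to it. In any one of the three sets, choose $\mathcal W_0$ within $n^7$ of $\mathcal W$. Lemma 2 applies to $\gamma$ and $\mathcal S=\mathcal A-\mathcal W_0$.

Let $w$ lie outside the exceptional set of that lemma. By (2.5), the contractions of $\mathcal A$ along $\gamma$ and those of $\mathcal W_0$ along $\tilde\gamma$ differ by at most $1/d$ on $w+\mathbb D(1)$. The two objective values at $w$ also differ by at most $1/d$. If $w$ is 1-good for $(\mathcal W_0,\tilde\gamma)$, then $f$, $g_i$, $(Jg)_i$, $J$ and $J_0$ all change by $O(1/d)$ on this ball. By Cauchy's estimate, so does the gradient in (G4). Hence $w$ is good for $(\mathcal A,\gamma)$.

Conditions 1–3 now give (3.2)–(3.4), since the exceptional volume $\eta^{1/30}$ is absorbed in each bound. ∎

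From now on we fix a tensor with the properties in Theorem 1. By (2.5), $f$ and
$$h(u)=\lambda_{\max}(J(u))+\lambda_{\min}(J(u))$$
are $d^4$-Lipschitz on $\mathcal M$.

## 4. One step of HOSCF

Let $\Phi_+(u)$ be obtained by normalizing the blocks of the eigenvector $y$ for the largest eigenvalue of $J(u)$, with $y^\top u>0$. Define $\Phi_-$ in the same way from the smallest eigenvalue. Each map is real analytic on the open set where its eigenvalue is simple, $y^\top u\ne0$, and no block of $y$ vanishes. HOSCF applies $\Phi_+$ when $h>0$ and $\Phi_-$ when $h<0$.

### 4.1. Expansion

Near a good point, each branch turns every factor by about $45^\circ$ and stretches the disk by a factor of order at least $\sqrt d$.

**Lemma 3.** *There is an absolute constant $\delta>0$ with the following property. If $w$ is good for $\gamma$, then $\phi_\pm=\Phi_\pm\circ\gamma$ and $h\circ\gamma$ are defined on $w+\mathbb B(\delta)$ and extend holomorphically to $w+\mathbb D(\delta)$. The extensions satisfy $\phi_\pm\in\mathcal M_{\mathbb C}$, $|\phi_\pm|\le2\sqrt d$ and $|h\circ\gamma|\le C$. Moreover,*
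$$|D\phi_\pm(w)v|\ge\frac{\sqrt d}{10}|v|\quad(v\in\mathbb R^k),\qquad|\nabla(h\circ\gamma)(w)|\ge\frac{d^{-1/10}}4.\tag{4.1}$$

*Proof.* At a real point covered by (G1), put $\xi=g-fu$. The matrix $J_0$ has rank two. In the orthonormal basis $u/\sqrt d$, $\xi/|\xi|$ of its range, it equals
$$\begin{pmatrix}f&b\\b&0\end{pmatrix},\qquad b=|\xi|/\sqrt d=1+O(\varepsilon).$$
By Weyl's inequality, the extreme eigenvalues of $J$ are $\mu_\pm=\pm1+O(\varepsilon)$, all others are $O(d^{-2/5})$, and
$$h=f+O(d^{-2/5}).\tag{4.2}$$

Now let $u=\gamma(w+v)$ with $v\in\mathbb D(\delta)$. By (G2) and Cauchy's estimate, $J$, $u_i$, $g_i$ and $(Jg)_i$ differ from their values at $v=0$ by $O(|v|)$. Choose $\delta$ small, independently of $\varepsilon$. The resolvent of $J(u)$ is then bounded on the circles $|z\mp1|=1/4$, and each circle encloses one simple eigenvalue $\mu_\pm$. These eigenvalues and their spectral projections $P_\pm$ are holomorphic in $v$.

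Put $\varepsilon'=\varepsilon$ for real $v$, and $\varepsilon'=\varepsilon+|v|$ otherwise. Then $\mu_\pm=\pm1+O(\varepsilon')$. Let $y^0=u\pm g$ and $y=P_\pm y^0$. Every block of $(J\mp I)y^0=\pm(Jg-u)$ is $O(\varepsilon')$. Integrating the identity
$$(z-J)^{-1}y^0=\frac{y^0+(z-J)^{-1}(J\mp I)y^0}{z\mp1}$$
around the circle gives $|y-y^0|\le C\varepsilon'\sqrt d$.

By (G2), each block row of $J$ has norm at most $C/\sqrt d$. The equation $\mu_\pm y=Jy^0+J(y-y^0)$ therefore gives $y_i=y_i^0+O(\varepsilon')$ for every $i$. Both $y_i^\top y_i$ and $|y_i|^2$ are thus $2+O(\varepsilon')$. The required extensions are $(y_i/\sqrt{y_i^\top y_i})_i$ and $\mu_++\mu_-$. At real points,
$$\Phi_\pm(u)_i=\frac{u_i\pm g_i}{\sqrt2}+O(\varepsilon).\tag{4.3}$$

Take a real unit vector $v$ and $s=\sqrt\varepsilon$. By (4.3), (G3) and (2.6),
$$|\phi_\pm(w+sv)-\phi_\pm(w)|\ge\frac{s\sqrt d}{4\sqrt2}-s-C\varepsilon\sqrt d .$$
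The second-order Taylor remainder is at most $Cs^2\sqrt d$. For small $\varepsilon$, this proves the first bound in (4.1).

The function $(h-f)\circ\gamma$ is bounded on $w+\mathbb D(\delta)$. By (4.2), a real difference quotient with step $d^{-1/5}$ shows that its gradient at $w$ is $O(d^{-1/5})$. The second bound follows from (G4). ∎

### 4.2. Near ties

The iteration is discontinuous where $h=0$. Few points come exponentially close to such a tie.

**Lemma 4.** *For every disk $\gamma$, the set $U$ of good points $w$ with $|h(\gamma(w))|\le\eta$ has volume at most $\eta^{1/40}$.*

*Proof.* Cover $U$ by at most $(7\rho d)^k$ balls of radius $1/d$ centered in $U$. By Lemma 3, on each ball the derivative of $h\circ\gamma$ in some fixed unit direction is at least $1/d$. Within the ball, each line in that direction meets $U$ in length at most $2d\eta$. Thus $U$ fills at most a fraction $2kd^2\eta$ of the ball, and $\operatorname{vol}U\le2kd^27^k\eta\le\eta^{1/40}$. ∎

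## 5. Analysis of the iteration count

### 5.1. A disk of starting points

For $a\in\mathbb D(\sqrt d/2)$, let every block of $\psi_0(a)$ be $(\sqrt{1-a^\top a/d},\,a/\sqrt d,\,0,\dots,0)$. Note that $|D\psi_0(a)v|\ge|v|$.

For real $a$, put $u^0(a)=\psi_0(a)$. As long as this is defined, put $u^{t+1}(a)=\Phi_{\kappa_t}(u^t(a))$, where $\kappa_t$ is the sign of $h(u^t(a))\ne0$. We call $(\kappa_0,\dots,\kappa_{t-1})$ the *itinerary* of length $t$. With the itinerary of $a$ held fixed, define
$$\psi_t=\Phi_{\kappa_{t-1}}\circ\cdots\circ\Phi_{\kappa_0}\circ\psi_0,\qquad L_t(a)=\big(D\psi_t(a)^\top D\psi_t(a)\big)^{-1/2},$$
$$\gamma_{a,t}(w)=\psi_t(a+L_t(a)w),\qquad E_t(a,s)=a+L_t(a)\mathbb B(s).$$

Let $\Omega_t$ be the Borel set of those $a\in\mathbb B(\rho)$ for which these objects are defined and the following hold.

- **(i)** For $j\le t$, the map $\gamma_{a,j}$ is defined on $\mathbb B(r)$ and extends to a disk.
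- **(ii)** For $j<t$ and $v\in\mathbb R^k$, $|D\psi_{j+1}(a)v|\ge K|D\psi_j(a)v|$.
- **(iii)** For $j<t$, at $u^j(a)$ we have $|h|>\eta$, $|f|\le2\varepsilon$ and $|g_i|\ge1-2\varepsilon$ for all $i$.
- **(iv)** For $j<t$, the function $H=h\circ\gamma_{a,j}$ is smooth on $\mathbb B(\delta/4)$, with $\|D^2H\|\le C_*$ and $|\nabla H(0)|\ge d^{-1/10}/5$.

Here $C_*$ is a sufficiently large absolute constant. The sets $\Omega_t$ decrease, and $\Omega_0=\mathbb B(\rho)$.

Let $a\in\Omega_t$, $j\le t$, $s\le\rho$ and $b\in E_t(a,s)$. By (ii) and (2.6),
$$b\in E_j(a,sK^{j-t}),\qquad|\psi_j(b)-\psi_j(a)|\le1.1sK^{j-t},\qquad|b-a|\le sK^{-t}.\tag{5.1}$$

**Lemma 5.** *(a) Let $a,a'\in\Omega_t$ have the same itinerary of length $t$, and suppose that $E_t(a,s)$ meets $E_t(a',s)$, where $s\le\rho$. Then $\|L_t(a)^{-1}L_t(a')\|\le11/9$ and $a'\in E_t(a,3s)$.*

*(b) There is a countable set $Z\subset\Omega_t$ with $\sum_{a\in Z}\operatorname{vol}E_t(a,\rho)\le16^k$ such that every point of $\Omega_t$ lies in $E_t(a,3\rho)$ for some $a\in Z$ with the same itinerary.*

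*Proof.* (a) At a common point $b$, the singular values of both $D\psi_t(b)L_t(a)$ and $D\psi_t(b)L_t(a')$ lie in $[0.9,1.1]$. This gives the norm bound, and the triangle inequality gives the inclusion.

(b) For each itinerary, choose a maximal disjoint family of the ellipsoids $E_t(a,\rho)$. Let $Z$ consist of all their centers. The covering property follows from (a).

Suppose that two chosen ellipsoids meet and that their itineraries first differ at index $j$. The map $\psi_j$ is common to both, and $h\circ\psi_j$ has opposite signs at their centers. By (iii) and (5.1),
$$2\eta\le2.2\,d^4\rho K^{j-t},$$
so $t-j\le3k$. Each point therefore lies in at most $2^{3k}$ chosen ellipsoids. All of them lie in $\mathbb B(2\rho)$, which has volume $2^k$. ∎

**Lemma 6.** *For every $t\ge0$,*
$$\operatorname{vol}(\Omega_t\setminus\Omega_{t+1})\le\eta^{1/50},\qquad\operatorname{vol}\{a\in\Omega_t:|f(u^t(a))|\ge\ell\}\le64^kp.$$

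*Proof.* The second bound follows from Lemma 5(b) and (3.3), applied to the disks $\gamma_{a,t}$ with $a\in Z$.

For the first, write $a'\in\Omega_t$ as $a'=a+L_t(a)w'$, where $a\in Z$ has the same itinerary and $|w'|<3\rho$. Put $\gamma=\gamma_{a,t}$. Suppose that $w'$ is good and $|h(\gamma(w'))|>\eta$. We claim that $a'\in\Omega_{t+1}$.

Condition (iii) follows from (G1). Let $\phi$ be the branch $\phi_\pm$ selected at $w'$. Since $\|D\gamma(w')\|\le1.1$, (4.1) gives (ii). Next,
$$\gamma_{a',t+1}(w)=\phi(w'+Pw),\qquad P=L_t(a)^{-1}L_{t+1}(a').$$
The map $D\phi(w')P$ is an isometry, so $r\|P\|\le10r/\sqrt d<\delta$. Lemma 3 now gives (i).

Finally, $\gamma_{a',t}(w)=\gamma(w'+P'w)$, where the singular values of $P'$ lie in $[1/1.1,\,1/0.9]$. Lemma 3 and Cauchy's estimate give (iv).

By (3.2) and Lemma 4, the remaining points $a'$ have volume at most $2\cdot16^k\eta^{1/40}\le\eta^{1/50}$. ∎

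### 5.2. Moving away from the discontinuities

To bound the hitting time from above, we want to apply (3.4) to true iterates. This requires ellipsoids that no discontinuity cuts. We say that $a\in\Omega_t$ has **clearance $s$ at time $t$**, where $s\le\rho$, if all points of $E_t(a,s)$ share its itinerary of length $t$. In that case $u^t=\psi_t$ on this ellipsoid.

By (iii) and (5.1), every point of $\Omega_t$ has clearance $\eta d^{-4}$. The next lemma increases the clearance at a small cost in volume.

**Lemma 7.** *Let $s\le d^{-3/10}$, and let $X\subset\Omega_{t+1}$ be a Borel set of points with clearance $s$ at time $t$. There is an injective Borel map $\Theta:X\to\mathbb R^k$ with*
$$\Theta(a)\in E_t(a,s),\qquad\operatorname{vol}\Theta(X)\ge(1-Cd^{1/10}s)^k\operatorname{vol}X,$$
*such that every point of $\Theta(X)\cap\Omega_{t+1}$ has clearance $d^{2/5}s$ at time $t+1$.*

*Proof.* For each itinerary of length $t+1$, let $\nu$ be the normalized gradient of $\kappa_t\,h\circ\psi_t$ in the metric $D\psi_t^\top D\psi_t$. Put $\Theta(a)=a+\frac s2\nu(a)$.

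This definition commutes with affine changes of coordinates. In the coordinates of $\gamma=\gamma_{a,t}$,
$$\nu=\kappa_t\frac{Q^{-1}\nabla H}{(\nabla H^\top Q^{-1}\nabla H)^{1/2}},\qquad Q=D\gamma^\top D\gamma,\qquad H=h\circ\gamma .$$
By (iv) and the bound on $D^2\gamma$, we have $\|D\nu\|\le Cd^{1/10}$ on $\mathbb B(3s)$. So, with the itinerary fixed, $\Theta$ is injective on $E_t(a,3s)$ and has Jacobian at least $(1-Cd^{1/10}s)^k$.

The ball $\frac s2\nu(0)+\mathbb B(s/4)$ lies in $\mathbb B(s)$, and on it
$$\kappa_tH\ge|\nabla H(0)|\,s/4-C_*s^2>0 .$$
All its points therefore share the itinerary of $a$ of length $t+1$. If $b=\Theta(a)$ lies in $\Omega_{t+1}$, then (5.1) and Lemma 5(a) give
$$E_{t+1}(b,Ks/5)\subset E_t(b,s/5)\subset b+L_t(a)\mathbb B(s/4).$$
Since $K/5\ge d^{2/5}$, the point $b$ has the stated clearance.

If $\Theta(a)=\Theta(a')$, then $a$ and $a'$ have the same itinerary of length $t+1$. Lemma 5(a) gives $a'\in E_t(a,3s)$, so $a'=a$. The volume bound follows by a change of variables. ∎

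### 5.3. The main theorem

We can now bound the running time of HOSCF from both sides.

**Theorem 2.** *There are absolute constants $d_0$ and $c_0,\ell_0>0$ with the following property. Fix $d\ge d_0$, let $\mathcal A$ be given by (2.1), and run HOSCF in exact arithmetic from any $u^0\in\mathcal M$ independent of $\mathcal A$.*

*(a) For all large $n$, with probability at least $1-e^{-c_0n}$, the iterates $u^t$ with $t\le e^{c_0n}$ are uniquely defined up to sign and satisfy*
$$|f(u^t)|\le\frac1{10},\qquad|g_i(u^t)-f(u^t)u_i^t|\ge\frac9{10}\quad(1\le i\le d).$$

*(b) Fix $\ell\in(0,\ell_0]$ and let $\tau_\ell=\min\{t:|f(u^t)|\ge\ell\}$. With probability tending to 1 as $n\to\infty$,*
$$\left|\frac1n\log(1+\tau_\ell)-\frac{\ell^2}2\right|\le\frac1{\log d}.$$

*Proof.* The group $O(n)^d$ preserves the law of $\mathcal A$, commutes with HOSCF, and acts transitively on $\mathcal M$. The probabilities in question therefore do not depend on $u^0$. We may take $u^0=\psi_0(a)$ with $a$ uniform in $\mathbb B(\rho)$, and work on the event of Theorem 1.

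Put $T=\lfloor\eta^{-1/100}\rfloor$. Lemma 6 gives
$$\operatorname{vol}(\mathbb B(\rho)\setminus\Omega_T)\le\eta^{1/100}.$$
Since $|g_i-fu_i|^2=|g_i|^2-f^2$, condition (iii) proves (a) with $c_0=c_1/200$.

The second bound of Lemma 6 shows that the points of $\Omega_T$ with $1+\tau_\ell\le100^{-k}/p$ have volume at most $0.64^k$. Since $k\log100\le n/\log d$, it remains to prove that $1+\tau_\ell\le100^k/p$ with probability tending to 1.

Put $M=n^2$, $m=3k$ and $s_j=\rho d^{-2j/5}$. Then
$$s_m\le\eta d^{-4},\qquad s_1=d^{-3/10},\qquad\prod_{j=1}^m(1-Cd^{1/10}s_j)\ge\tfrac12 .$$
Let $N=\mathbb B(\rho+e^{-n})\setminus\Omega_T$, so that $\operatorname{vol}N\le2\eta^{1/100}$. Define
$$V(t,\ell')=\{a\in\Omega_T:|f(u^j(a))|\le\ell'\text{ for all }j\le t\}.$$
We claim that, whenever $t+2M\le T$ and $\ell'<\ell+1/d$,
$$(1+12^{-k}p)\operatorname{vol}V(t+2M,\ell')\le\operatorname{vol}V(t,\ell'+e^{-M})+(m+1)\operatorname{vol}N.\tag{5.2}$$

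Start from $X_0=V(t+2M,\ell')$. Apply Lemma 7 at the times $t+M,\dots,t+M+m-1$ with the radii $s_m,\dots,s_1$, intersecting with $\Omega_T$ after each application. By (5.1), every discarded point lies in $N$. We obtain a set $X\subset\Omega_T$ of points with clearance $\rho$ at time $t'=t+M+m$, and
$$\operatorname{vol}X\ge2^{-k}\operatorname{vol}X_0-m\operatorname{vol}N .$$

Choose a maximal disjoint family of ellipsoids $E_{t'}(b,\rho)$ with $b\in X$. By clearance, any two ellipsoids of this form that meet have the same itinerary. By Lemma 5(a), the family has total volume at least $3^{-k}\operatorname{vol}X$. Let $X'$ be the part of its union on which $|f(u^{t'})|\ge\ell+1/d$. By (3.4),
$$\operatorname{vol}X'\ge6^{-k}p\operatorname{vol}X .$$
Since $t'\le t+2M$, the sets $X'$ and $X_0$ are disjoint.

Each point of $X'$ is reached from $X_0$ by $m+1$ moves. Each move stays within an ellipsoid of constant itinerary, taken at a time at least $t+M$. By (5.1), for $j\le t$ these moves change $f(u^j)$ by at most
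$$1.1(m+1)d^4\rho K^{-M}\le e^{-M}.$$
Thus $V(t,\ell'+e^{-M})$ contains both $X_0$ and $X'\setminus N$. This proves (5.2).

Let $q=\lceil n12^k/p\rceil$. Since $p\ge\eta^{1/300}$, we have $2Mq\le T$ and $qe^{-M}<1/d$. Applying (5.2) $q$ times gives
$$\operatorname{vol}V(2Mq,\ell)\le(1+12^{-k}p)^{-q}+2q(m+1)\eta^{1/100}\longrightarrow0 .$$
On the rest of $\Omega_T$, we have $1+\tau_\ell\le1+2Mq\le100^k/p$. ∎

For $\beta=0$, a point chosen independently of the tensor has $|f|\ge\ell$ with probability $e^{-\ell^2n/2+o(n)}$. Part (b) thus says that HOSCF has the exponent of random guessing, up to $1/\log d$. In contrast, the first HOPM update $u_1\leftarrow g_1/|g_1|$ gives $f=|g_1(u^0)|$, which tends to 1 in probability.

The delay occurs even when the solution is strongly attracting. Take $\beta=d^3$ and suppose that $\|\mathcal W\|\le d$. Every $A_{ij}$ on $\mathcal M$ then has second singular value at most $d$. At a maximizer of $f$, the largest eigenvalue of $J$ is at least $d^3-d$ and the next is at most $d$. The local contraction bound $C_2(d)/\gamma_*$ of [4, Theorem 4] is therefore at most $d^2/(d^3-2d)\le2/d$, and Theorem 2 still applies.

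## 6. Conclusions

For Gaussian tensors of sufficiently large fixed order, HOSCF started independently of the data needs a number of iterations exponential in the dimension. At small objective levels, its hitting time has the exponent of random guessing, up to $1/\log d$. The cause is the step length in (4.3): every factor turns by about $45^\circ$, while turning all factors by an angle of order $d^{-1/2}$ already decorrelates the objective. We have not optimized $d_0$. The smallest order at which the slowdown occurs, and its effect on iHOSCF, remain open.
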